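# Separating indels from substitutions via k-mer frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hera, Medvedev, Koslicki and Blanca estimate substitution, deletion and insertion rates with the help of two counts that refer to the hidden mutation history. We ask when ordinary k-mer frequencies can replace those counts. Their model has single-letter deletions and geometric insertions, and we keep their assumption $\frac43p_s+p_d<1$. We prove that the length ratio, together with all word frequencies of a stationary source and of its mutated copy, determines the three rates if and only if the source is not exchangeable. For a non-exchangeable source, the two indel rates remain identifiable under an unknown invertible substitution matrix and an unknown composition of inserted letters. No mixing or Markov assumption is needed.

For finite strings, suppose that the rates lie in a fixed compact set and that two anagrams of a fixed length, such as CG and GC, differ in frequency by a fixed amount. We give an estimator whose error exceeds $\delta$ with probability at most $Ce^{-c\delta^2L}$ on strings of length $L$. It uses the two lengths, counts of words of length $O(\log(1/\delta))$ in the original, and counts of words of a constant (non-explicit) length in the copy. For families of strings with no such anagrams, exponentially small error probability is unattainable from counts of any fixed word length in the copy.

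**Keywords and phrases** k-mers, mutation rate, indel, alignment-free, identifiability, exchangeability

## 1 Introduction

Alignment-free methods infer mutation rates from summaries such as k-mer counts. Their theory is best developed when all mutations are substitutions [1, 3]. In that setting, Rathore and Kashyap [13] fit the rate to observed k-mer frequencies. They prove guarantees for $k=1$ under a biased base composition, and leave indels for future work.

Hera, Medvedev, Koslicki and Blanca [8] treat substitutions, deletions and insertions together, in the model of [15]. The length of the mutated string gives them one equation and its base composition gives a second. The third comes from the numbers $N$ and $D$ of k-spans that received no mutation and a single deletion, respectively. These numbers belong to the mutation history and are approximated in [8] by aligning unitigs. The second equation also degenerates when the composition is uniform.

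Base composition is the table of 1-mer frequencies, so one may hope to find the missing equation among the frequencies of longer words. Fitting an indel model to word frequencies was proposed in [9], but we know of no criterion for when such a fit has a unique solution. The identifiability results in [1, 16] start from the full distribution of the observed sequences or counts, which one pair of strings does not reveal. The results on pair hidden Markov models in [2] separate parameters that differ in length ratio or composition. On the negative side, counts with fixed $k$ do not permit consistent phylogeny estimation for independent sites in a two-state substitution model [7].

In this paper we determine when word frequencies supply the missing equation. If the letters of the source are exchangeable, three substitutions can be traded for four deletions and four insertions without changing any frequency or the expected length. We prove that for rates with $\frac43p_s+p_d<1$ this is the only ambiguity. More generally, on a non-exchangeable stationary source, no invertible substitution matrix can conceal a change in the indel rates that preserves the length ratio (Theorem 2). For finite strings we obtain an estimator with tail bounds of the form proved in [8], using observable counts only (Theorem 3). Its hypothesis on the string is necessary when the word length in the copy is fixed (Corollary 5).

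Theorem 2 is in the spirit of Ryll-Nardzewski's theorem that a sequence whose subsequences all have the same law is exchangeable [14]. Our starting identity is a stationary form of the generating function identities of trace reconstruction [4, 5, 6, 11]. One step borrows the dyadic argument of rough path theory [10].

Section 2 defines the model, Section 3 states the results, and Section 4 outlines the proofs. Section 5 gives examples and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries

Let $S$ be a string of length $L$ over a finite alphabet $\Sigma$. A *mutation process* $\mathcal C=(p_d,g,M,\pi)$ consists of numbers $0\le p_d<1$ and $g\ge0$, a stochastic matrix $M$ on $\Sigma$, and a distribution $\pi$ on $\Sigma$. It treats the positions $i$ of $S$ independently, from left to right:

1. It writes $I_i$ independent letters with law $\pi$, where $I_i$ is geometric on $\{0,1,\dots\}$ with mean $g$.
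2. With probability $p_d$ it writes nothing more. Otherwise it writes one letter drawn from row $S_i$ of $M$.

The output is $S'$, its length is $L'$, and $c_w(S')$ is the number of occurrences of the word $w$ in it. The *length ratio* is $\ell=\mathbf E[L']/L=1+g-p_d$.

Equivalently, a reading head makes independent steps of three types. With probability $g/(1+g)$ it inserts a letter and stays. With probability $p_d/(1+g)$ it advances silently. Otherwise it writes a letter using $M$ and advances.

The *basic model* is that of [8]. Here $\Sigma=\{A,C,G,T\}$, $\pi$ is uniform, and the off-diagonal entries of $M$ equal $p_s/(3(1-p_d))$. We write $\theta=(p_s,p_d,g)$ for the rates and $\mathcal C_\theta$ for the process. Nonnegative rates are *admissible* if
$$\kappa\triangleq1-\tfrac43p_s-p_d>0 .$$
In that case $M$ is invertible. Note that $(\ell,g,\kappa)$ are affine coordinates for $\theta$.

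A *source* $\nu$ is the law of a stationary sequence $X_1,X_2,\dots$ over $\Sigma$, and $\nu(w)$ is the probability that the sequence begins with $w$. The source is *exchangeable* if $\nu(w)=\nu(w')$ whenever $w$ and $w'$ are anagrams. By de Finetti's theorem, these are the mixtures of i.i.d. sources. Mutating $X$ gives a law $\nu\mathcal C$. This is again a source, because the displacement of the head after the first written letter is independent of $X$.

A string $S$ defines a source $\nu_S$ by repeating $S$ periodically from a uniformly random starting position. Thus $\nu_S(w)$ is the frequency of $w$ in $S$, read circularly. We call $S$ *$(r,\varepsilon)$-ordered* if $|\nu_S(w)-\nu_S(w')|\ge\varepsilon$ for some anagrams $w,w'$ of length $r$. For example, the depletion of CG relative to GC in mammalian genomes gives this property with $r=2$.

The letters $C$ and $c$ denote positive constants that may change from line to line, and $\mathbf 1$ is the all-ones vector.

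## 3 Main results

We first describe how mutation acts on frequencies. Let $\Omega=\{s\in\mathbb C:\operatorname{Re}s>1/2\}$. For $s\in\Omega^j$ put $z_i=1-1/s_i$, so that $|z_i|<1$. For a tuple $\phi=(\phi_0,\dots,\phi_j)$ of real functions on $\Sigma$, define
$$H_\nu[\phi](s)\triangleq\sum_{1=t_0<t_1<\dots<t_j}\mathbf E\Big[\prod_{i=0}^j\phi_i(X_{t_i})\Big]\prod_{i=1}^j(1-z_i)\,z_i^{\,t_i-t_{i-1}-1}. \tag{1}$$
This function is holomorphic on $\Omega^j$. For real $s_i\ge1$ it averages a correlation over independent geometric gaps with means $s_i$.

Call $\phi$ *centered* if every $\phi_i$ has mean zero under $\pi$. Every function on $\Sigma$ is a constant plus a function of mean zero, so the $H_\nu[\phi]$ with centered $\phi$ determine $\nu$. Matrices act on tuples componentwise.

▶ **Lemma 1.** *For every source $\nu$, mutation process $\mathcal C$ and centered $\phi=(\phi_0,\dots,\phi_j)$,*
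$$H_{\nu\mathcal C}[\phi](s)=\Big(\frac{1-p_d}{\ell}\Big)^{j+1}H_\nu[M\phi]\Big(\frac{s+g\mathbf 1}{\ell}\Big). \tag{2}$$
*In the basic model this reads*
$$H_{\nu\mathcal C_\theta}[\phi](s)=\Big(\frac{\kappa}{\ell}\Big)^{j+1}H_\nu[\phi]\Big(\frac{s+g\mathbf 1}{\ell}\Big). \tag{3}$$

The case $j=0$ of (3) is the composition equation of [8]. Once $\ell$ is known, substitutions rescale the values of $H_\nu$ while indels also translate its argument. The main theorem says that these effects can be confused only when the source is exchangeable.

▶ **Theorem 2.** *Let $\nu$ be a source.*

1. *Let $\mathcal C_1,\mathcal C_2$ be mutation processes with invertible substitution matrices and the same length ratio. If $\nu\mathcal C_1=\nu\mathcal C_2$ and $\nu$ is not exchangeable, then the two processes have the same $p_d$ and the same $g$.*
2. *In the basic model, the map $\theta\mapsto(\ell,\nu\mathcal C_\theta)$ is injective on admissible rates if and only if $\nu$ is not exchangeable. If $\nu$ is exchangeable, the map is constant along the lines*
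$$t\mapsto\big(p_s-\tfrac34t,\;p_d+t,\;g+t\big). \tag{4}$$

We now define an estimator for the basic model. Fix a compact set $\Theta$ of admissible rates and word lengths $k$ and $K$. Let $\Pr_\theta[v\to w]$ be the probability that mutating $v$ produces a string beginning with $w$. For $w\in\Sigma^k$ put
$$f_w(\theta)\triangleq\ell(\theta)\sum_{v\in\Sigma^K}\nu_S(v)\Pr\nolimits_\theta[v\to w].$$
Let $\hat\theta$ be a minimizer over $\Theta$ of
$$\Delta(\theta)\triangleq\Big|\frac{L'}L-\ell(\theta)\Big|+\sum_{w\in\Sigma^k}\Big|\frac{c_w(S')}L-f_w(\theta)\Big| .$$
This uses only the two lengths, the $K$-mer counts of $S$ and the $k$-mer counts of $S'$.

▶ **Theorem 3.** *Fix $r$, $\varepsilon>0$ and $\Theta$. There are constants $k,C,c$, depending only on these, such that for every $(r,\varepsilon)$-ordered string $S$, every true rate vector $\theta\in\Theta$, every $\delta\in(0,1/2)$ and every $K\ge C\log(1/\delta)$,*
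$$\Pr\big[\|\hat\theta-\theta\|\ge\delta\big]\le Ce^{-c\delta^2L}.$$

The rates need not be small, and the composition of $S$ may be uniform. The next theorem gives the converse.

▶ **Theorem 4.** *Consider DNA strings $S$ with $L\to\infty$ whose word frequencies converge to those of an exchangeable source. Let $\theta\ne\theta'$ be admissible rates on a common line (4), both with $g>0$. Fix $k$. Any estimator that sees $S$, $L'$ and the $k$-mer counts of $S'$ errs by at least $\|\theta-\theta'\|/2$ with probability at least $e^{-o(L)}$, under one of the two rate vectors.*

▶ **Corollary 5.** *Let $\mathcal F$ be an infinite family of DNA strings, and let $\Theta$ have nonempty interior. The following are equivalent.*

1. *For some $r$ and $\varepsilon>0$, all but finitely many strings in $\mathcal F$ are $(r,\varepsilon)$-ordered.*
2. *There is a $k$ such that, for every $\delta>0$, some estimator that sees $S$, $L'$ and the $k$-mer counts of $S'$ has error below $\delta$ except with probability $C_\delta e^{-c_\delta L}$, uniformly over $\mathcal F$ and $\Theta$.*

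The strings $CC\cdots C$ satisfy the hypotheses of both Theorem 4 and the exponential bound in [8]. Hence no procedure that approximates $N$ and $D$ from counts of a fixed word length in $S'$ can preserve that bound for all strings.

The constant $k$ in Theorem 3 comes from a compactness argument. For hidden Markov sources, identifiability holds at an explicit word length.

▶ **Corollary 6.** *If $\nu$ is a non-exchangeable hidden Markov source with $d$ states, then in Theorem 2 it suffices to compare the outputs on words of length $2d-1$. In particular, 7-mers suffice for every non-exchangeable first-order Markov source on DNA.*

## 4 Proof outline of the main theorems

For $b>0$, let $(\tau G)(s)=G(s+b\mathbf 1)$. Call a holomorphic function $G$ on $\Omega^j$ *$b$-recurrent* if $q(\tau)G=0$ for some nonzero polynomial $q$. Since $\tau$ is injective, we may assume $q(0)\ne0$. The $b$-recurrent functions form a vector space that is stable under $\tau$ and contains the constants. If $q(\tau)G$ is $b$-recurrent for some $q\neq0$, then so is $G$.

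The first lemma lets us change the centering of the test functions. This is why the two processes in Theorem 2 may have different $\pi$.

▶ **Lemma 7.** *Suppose that $H_\nu[\psi]$ is $b$-recurrent for all tuples $\psi$ of at most $j$ functions. If one of $\phi_0,\dots,\phi_j$ is constant, then $H_\nu[\phi]$ is $b$-recurrent.*

▶ **Lemma 8.** *Let $\mathcal C_1,\mathcal C_2$ have invertible substitution matrices, the same length ratio $\ell$, and $g_1<g_2$. If $\nu\mathcal C_1=\nu\mathcal C_2$, then every $H_\nu[\phi]$ is $(g_2-g_1)/\ell$-recurrent.*

The core of the paper is the following statement.

▶ **Proposition 9.** *If there is a $b>0$ such that every $H_\nu[\phi]$ is $b$-recurrent, then $\nu$ is exchangeable.*

Boundedness of the correlations is not enough to prove this. The values $L_n(1)$ of the Laguerre polynomials are bounded, and $\sum_nL_n(1)(1-z)z^n=e^{1-s}$. Translating this function merely rescales it. A source with such pair correlations would therefore confuse indels with substitutions at the level of pairs. We must rule out such behavior at every order, using the fact that the correlations come from a probability measure.

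After subtracting the long-run composition, recurrence makes $H_\nu$ a sum of decaying exponentials with polynomial coefficients along the direction $\mathbf 1$. Decay on the real axis forces block sums to have moments of Gaussian size. These moment bounds, together with the positivity of the spectral measure, force decay on vertical lines. No nonzero sum of this kind decays on a vertical line.

**Proof of Theorem 2.** In part 1, if $g_1\ne g_2$, then Lemma 8 and Proposition 9 make $\nu$ exchangeable. So $g_1=g_2$, and the common value of $\ell$ then determines $p_d$.

For part 2, first let $\nu$ be non-exchangeable. By part 1, two rate vectors with the same image share $p_d$ and $g$. Since $\nu$ is not the uniform i.i.d. source, $H_\nu[\phi]\neq0$ for some centered $\phi$. Then (3) gives $\kappa_1^{j+1}=\kappa_2^{j+1}$, so $\kappa_1=\kappa_2$.

If $\nu$ is exchangeable, every $H_\nu[\phi]$ is constant. By (3), $\nu\mathcal C_\theta$ then depends only on $\kappa/\ell$, and both $\kappa$ and $\ell$ are constant along (4). ◀

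Theorem 3 requires a stable form of identifiability and a concentration bound.

▶ **Lemma 10.** *Fix $r,\varepsilon,\Theta$. There are $k$ and $c>0$ such that, for every source $\nu$ in which two anagrams of length $r$ differ in probability by at least $\varepsilon$, and all $\theta,\theta'\in\Theta$,*
$$|\ell(\theta)-\ell(\theta')|+\sum_{w\in\Sigma^k}|\nu\mathcal C_\theta(w)-\nu\mathcal C_{\theta'}(w)|\ge c\|\theta-\theta'\|. \tag{5}$$

▶ **Lemma 11.** *Fix $k$ and $\Theta$. There are $C,c$ such that for every string $S$, every $\theta\in\Theta$, $w\in\Sigma^k$ and $\delta\in(0,1)$,*
$$\Pr\Big[\Big|\frac{c_w(S')}L-\ell\cdot\nu_S\mathcal C_\theta(w)\Big|\ge\delta\Big]+\Pr\Big[\Big|\frac{L'}L-\ell\Big|\ge\delta\Big]\le Ce^{-c\delta^2L}.$$

**Proof of Theorem 3.** Take $k$ from Lemma 10. The first $K$ input letters produce at least $k$ output letters, except with probability at most $\Pr[\mathrm{Bin}(K,1-p_d)<k]\le Ce^{-cK}$. So $f_w(\theta)$ is within $Ce^{-cK}$ of $\ell(\theta)\,\nu_S\mathcal C_\theta(w)$, uniformly on $\Theta$.

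Let $\Delta^*$ be $\Delta$ with these exact values in place of $f_w$. Since $\Delta(\hat\theta)\le\Delta(\theta)$, the exact predictions at $\hat\theta$ and at $\theta$ are at $\ell^1$ distance at most $2\Delta^*(\theta)+Ce^{-cK}$. As $\ell$ is bounded away from zero on $\Theta$, inequality (5) gives
$$\|\hat\theta-\theta\|\le C\Delta^*(\theta)+Ce^{-cK}.$$
The second term is at most $\delta/2$ by the choice of $K$. Lemma 11 and a union bound over the $4^k$ words control the first. ◀

## 5 Examples

Both examples use the basic model.

### 5.1 A closed form for Markov sources

Let $X$ be an irreducible stationary Markov chain whose transition matrix has a real eigenvalue $\lambda\notin\{0,1\}$, with right eigenvector $\psi$. The covariance of $\psi(X_1)$ and $\psi(X_{1+n})$ is proportional to $\lambda^n$. Its contribution to (1) is therefore proportional to $1/((1-\lambda)s+\lambda)$.

Apply (3) to $\psi$ minus its uniform mean, and compare poles. The output covariances are again geometric, with a ratio $\lambda'$ that satisfies
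$$p_d=\frac1{1-\lambda'}-\frac{\ell}{1-\lambda}.$$
Here $\lambda'$ is the quotient of the output covariances at distances 2 and 1, so it can be read from 3-mer frequencies.

### 5.2 The length ratio cannot be omitted

Let $\chi=1$ on purines and $\chi=-1$ on pyrimidines. Suppose that $\chi(X_t)$ is a symmetric Markov chain with correlation $\lambda\in(0,1)$, and that letters are chosen independently and uniformly within their class. This source is not exchangeable. In the character basis of the centered functions, its only nonzero correlations are
$$H_\nu[\chi,\dots,\chi](s)=\prod_{i\text{ odd}}\frac{\lambda}{(1-\lambda)s_i+\lambda}\qquad(j\text{ odd}).$$
By (3), the output law depends only on $\kappa^2/\ell$ and $(1-\lambda)g+\lambda\ell$. Without $\ell$, whole curves of rate vectors give the same frequencies.

## 6 Conclusions

In the basic model with admissible rates, exchangeability is the only obstruction to recovering the three rates from word frequencies and the length ratio. For families of finite strings, the same condition decides whether counts of a fixed word length give exponentially small error probability.

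Several questions remain. We have no explicit bound on $k$ or $c$ in Theorem 3, and we have not tested the estimator on data. Theorem 4 excludes exponential tails for fixed $k$, but says nothing against slower convergence or growing $k$. Finally, our proof uses the affine change of variable in (2), which relies on geometric insertions. We do not know whether Theorem 2 extends to other indel length distributions.

## A Standard facts

We write $\|\cdot\|_m$ for the $L^m$ norm and $\mathrm i$ for the imaginary unit. We use two classical facts about a bounded real stationary sequence $(u_t)$.

- **Mean ergodic theorem.** As $z\uparrow1$, the averages $\sum_{n\ge0}(1-z)z^nu_{1+n}$ converge in $L^2$ to the conditional expectation of $u_1$ given the shift-invariant $\sigma$-field.
- **Herglotz positivity.** If $\rho(n)=\mathbf E[u_1u_{1+n}]$, then $\rho(0)+2\operatorname{Re}\sum_{n\ge1}\rho(n)z^n\ge0$ for $|z|<1$.

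▶ **Lemma 12.** *Let $f(t)=\sum_\mu a_\mu(t)e^{\mu t}$ be a finite sum with distinct complex $\mu$ and polynomials $a_\mu$. If $f(t)\to0$ as $t\to+\infty$, then $a_\mu=0$ whenever $\operatorname{Re}\mu\ge0$.*

**Proof.** Choose $h>0$ so that the numbers $e^{\mu h}$ are distinct. The map $f\mapsto f(\cdot+h)-e^{\mu h}f$ preserves convergence to zero. It lowers the degree of $a_\mu$ by one, removing it if it is constant, and preserves the other degrees. If $a_\mu\ne0$, such maps reduce $f$ to $ae^{\mu t}$ with $a\ne0$. Hence $\operatorname{Re}\mu<0$. ◀

The next lemma is a discrete moment version of the extension argument in [10].

▶ **Lemma 13.** *Let $n$ be a power of two, $\eta>1/2$, and $\sum_{i=1}^d1/m_i=1/m\le1$ with all $m_i\geq1$. Suppose that random variables $v^i_t$ satisfy $\|\sum_{t\in I}v_t^i\|_{m_i}\le C_0|I|^\eta$ for all $i$ and all intervals $I\subseteq[1,n]$. Then*
$$\Big\|\sum_{1\le t_1<\dots<t_d\le n}v^1_{t_1}\cdots v^d_{t_d}\Big\|_m\le Cn^{d\eta},$$
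*where $C$ depends only on $C_0,d,\eta$.*

**Proof.** We use induction on $d$, the case $d=1$ being the hypothesis. For $d\ge2$, let $Z(h)$ be the largest norm of the iterated sum over a dyadic interval of length $h$. Then $Z(1)=0$.

Split an interval of length $2h$ into halves. Its iterated sum consists of the iterated sums over the two halves and $d-1$ products of shorter iterated sums, one from each half. By Hölder's inequality and induction, $Z(2h)\le2Z(h)+Ch^{d\eta}$. Since $d\eta>1$, this gives $Z(n)\le Cn^{d\eta}$. ◀

## B Proof of the identifiability theorem

### B.1 Transfer formula and recurrence

On continuous functions of $x\in\Sigma^{\mathbb N}$, define
$$(UF)(x)=F(x_2,x_3,\dots),\qquad(B_\psi F)(x)=\psi(x_1)\,(UF)(x),$$
$$R(s)=\big(s-(s-1)U\big)^{-1}=\sum_{n\ge0}(1-z)z^nU^n .$$
With $\mathbf E$ denoting integration against $\nu$, stationarity gives $\mathbf E[UF]=\mathbf E[F]$. Definition (1) becomes
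$$H_\nu[\phi](s)=\mathbf E\big[B_{\phi_0}R(s_1)B_{\phi_1}\cdots R(s_j)B_{\phi_j}1\big]. \tag{6}$$

**Proof of Lemma 1.** Put
$$J=(1+g-p_dU)^{-1},\qquad A_\psi=J\big(g\,\pi(\psi)+(1-p_d)B_{M\psi}\big),$$
where $\pi(\psi)$ is the mean of $\psi$ under $\pi$. Before each written letter, the head makes some number of silent advances. Summing over these numbers shows that the output $Y$ of a fixed input $x$ satisfies
$$\mathbf E[\psi_1(Y_1)\cdots\psi_k(Y_k)\mid x]=(A_{\psi_1}\cdots A_{\psi_k}1)(x). \tag{7}$$
For the constant function $1$ the operator is $A=J(g+(1-p_d)U)$, which has norm at most 1. So $H_{\nu\mathcal C}[\phi]$ is given by (6) with $A_{\phi_i}$ in place of $B_{\phi_i}$ and $A$ in place of $U$.

For centered $\phi$ we have $A_{\phi_i}=(1-p_d)JB_{M\phi_i}$. Moreover $\mathbf E[JF]=\mathbf E[F]/\ell$, and
$$\big(s-(s-1)A\big)^{-1}J=\big(s+g-(s+g-\ell)U\big)^{-1}=\frac1\ell R\Big(\frac{s+g}\ell\Big).$$
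This proves (2). In the basic model, $(1-p_d)M\phi_i=\kappa\phi_i$, which gives (3). ◀

**Proof of Lemma 7.** We may take the constant to be 1, so that its operator is $U$. If it is the first or last function, it drops out of (6) together with the adjacent factor $R$.

Otherwise, say $\phi_i=1$, and use the identity
$$(s-s')R(s)UR(s')=sR(s)-s'R(s').$$
It gives $(s_i-s_{i+1})H_\nu[\phi]=s_iG-s_{i+1}G'$, where $G$ and $G'$ are $b$-recurrent by hypothesis. If $q(\tau)G=0$, then $q(\tau)(s_iG)=b\,\tau q'(\tau)G$, so $s_iG$ is $b$-recurrent. The same holds for $s_{i+1}G'$. Multiplication by $s_i-s_{i+1}$ is injective and commutes with $\tau$, so $H_\nu[\phi]$ is $b$-recurrent. ◀

**Proof of Lemma 8.** Let $\nu'=\nu\mathcal C_1=\nu\mathcal C_2$ and $b=g_2-g_1$. Put
$$G[\phi](s)=H_\nu[\phi]\big((s+g_1\mathbf 1)/\ell\big).$$
By analytic continuation, $G[\phi]$ is $b$-recurrent if and only if $H_\nu[\phi]$ is $(b/\ell)$-recurrent. We show by induction on $j$ that all $G[\phi]$ and all $H_{\nu'}[\phi]$ are $b$-recurrent. For $j=0$ they are constants.

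Write $\equiv$ for equality modulo $b$-recurrent functions. By multilinearity, Lemma 7 and induction, adding constants to the $\phi_i$ changes neither $G[\phi]$ nor $H_{\nu'}[\phi]$ modulo $\equiv$.

Let $Q_1,Q_2$ be the matrices $(1-p_d)M/\ell$ of the two processes. They map constants to constants. Center $\phi$ under each insertion distribution in turn and apply (2). This gives, for all $\phi$,
$$G[Q_1\phi]\equiv H_{\nu'}[\phi]\equiv\tau G[Q_2\phi].$$
Thus $\tau G[\phi]\equiv G[Q_1Q_2^{-1}\phi]$. The classes of the $G[\phi]$ therefore span a finite-dimensional space that is stable under $\tau$. By the Cayley–Hamilton theorem, $q(\tau)G[\phi]\equiv0$ for some $q\ne0$. So every $G[\phi]$ is $b$-recurrent, and hence so is $H_{\nu'}[\phi]$. ◀

### B.2 Proof of Proposition 9

*Step 1: removing the long-run composition.* For a function $\psi$ on $\Sigma$, let $\bar\psi$ be the conditional expectation of $\psi(X_1)$ given the invariant $\sigma$-field. Put $u^\psi_t=\psi(X_t)-\bar\psi$. A *weight* is a finite, possibly empty, product $W$ of variables $\bar\psi$. Define $H[\phi;W]$ by inserting the factor $W$ in the expectation in (1).

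Multiplication by $W$ commutes with the operators in (6). So the mean ergodic theorem gives
$$H[\phi;\bar\psi W](s)=\lim_{\sigma\to+\infty}H[(\phi,\psi);W](s,\sigma).$$
A recurrence for the function on the right passes to the limit. By induction on the number of factors in $W$, every $H[\phi;W]$ is $b$-recurrent.

Define $H^\circ[\phi;W]$ in the same way, with $u^{\phi_i}_{t_i}$ in place of $\phi_i(X_{t_i})$. Expanding the product writes it as a signed sum of functions $H[\phi';W']$ with $\phi'_i\in\{\phi_i,1\}$. So it too is $b$-recurrent. We will show that it vanishes.

*Step 2: exponential form.* Fix $j\ge1$, $\phi$, $W$ and a real point $\sigma\in[1,\infty)^j$. Put
$$h(\zeta)=H^\circ[\phi;W](\sigma+\zeta\mathbf 1).$$
For $\operatorname{Re}s\ge1$ we have
$$\frac{|1-z|}{1-|z|}=\frac{|s|+|s-1|}{2\operatorname{Re}s-1}\le2|s|,$$
so $h$ grows at most polynomially on $\operatorname{Re}\zeta\ge0$. Also $h(\zeta)\to0$ as $\zeta\to+\infty$ along the reals. Indeed, $R(s_j)u^{\phi_j}_1\to0$ in $L^2$, and the other factors $R(s_i)$ are contractions. We claim that
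$$h(\zeta)=\sum_\lambda a_\lambda(\zeta)e^{-\lambda\zeta}, \tag{8}$$
a finite sum with polynomials $a_\lambda$ and real $\lambda>0$.

Take a recurrence with $q(0)\ne0$ and degree $d$. If $d=0$, then $h=0$. Otherwise the vector $\mathbf h(\zeta)=(h(\zeta),\dots,h(\zeta+(d-1)b))$ satisfies $\mathbf h(\zeta+b)=e^{bE}\mathbf h(\zeta)$ for some complex matrix $E$, because the companion matrix is invertible.

The function $e^{-\zeta E}\mathbf h(\zeta)$ is then $b$-periodic, so it extends to an entire function. It is $O(e^{C|\operatorname{Im}\zeta|})$, and is therefore a Laurent polynomial in $e^{2\pi\mathrm i\zeta/b}$. This proves (8) with complex $\lambda$. Applying Lemma 12 to $e^{-\epsilon t}h(\pm\mathrm it)$ for every $\epsilon>0$ shows that each $\lambda$ is real. Applying it to $h(t)$ shows that $\lambda>0$.

*Step 3: moments of block sums.* Fix $\psi$, and write $u_t=u^\psi_t$ and $T_n=u_1+\dots+u_n$. We show that for every even $m\geq2$,
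$$\|T_n\|_m\le C_m\sqrt n. \tag{9}$$

Let $e_m(n)$ be the elementary symmetric polynomial of degree $m$ in $u_1,\dots,u_n$. Newton's identities express $m!\,e_m(n)$ in terms of power sums, and the power sums of degree at least 2 are $O(n)$. So $m!\,e_m(n)-T_n^m$ is a sum of boundedly many terms of size $O(|T_n|^an^{(m-a)/2})$ with $a\le m-2$. Young's inequality gives the deterministic bound
$$T_n^m\le2\,m!\,e_m(n)+Cn^{m/2}.$$

Let $\Gamma$ be independent of $X$ with $\Pr[\Gamma\ge t]=z^t$, where $z=1-1/s$ and $s\ge1$ is real. By stationarity,
$$\mathbf E[e_m(\Gamma)]=\sum_{1\le t_1<\dots<t_m}z^{t_m}\,\mathbf E[u_{t_1}\cdots u_{t_m}]=(s-1)^mH^\circ[(\psi,\dots,\psi);1](s\mathbf 1).$$
By (8), this is bounded in $s$. Hence $\mathbf E[T_\Gamma^m]\le Cs^{m/2}$.

Take $s=2n$. Each value in $\{0,\dots,2n\}$ has probability at least $1/(8n)$, so
$$\frac1n\sum_{t=1}^{2n}\mathbf E[T_t^m]\le Cn^{m/2}.$$
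Since $T_{n+t}-T_n$ has the law of $T_t$, we have $\mathbf E[T_n^m]\le2^m(\mathbf E[T_{n+t}^m]+\mathbf E[T_t^m])$. Averaging over $t=1,\dots,n$ proves (9).

*Step 4: pair correlations vanish.* Let $\rho(n)=\mathbf E[u_1u_{1+n}]$, and take $h(\zeta)=H^\circ[(\psi,\psi);1](1+\zeta)$. With $s=1+\zeta$ we have $\sum_{n\ge1}\rho(n)z^n=\zeta h(\zeta)$. Herglotz positivity therefore gives
$$\operatorname{Re}\big(\mathrm iy\,h(\mathrm iy)\big)\ge-\rho(0)/2\qquad\text{for all real }y.$$

Suppose that $h\ne0$, and let $d$ be the largest degree of a polynomial in (8). As $y\to+\infty$,
$$\mathrm iy\,h(\mathrm iy)=y^{d+1}\big(V(y)+o(1)\big),\qquad V(y)=\sum_{\lambda>0}\beta_\lambda e^{-\mathrm i\lambda y},$$
with the $\beta_\lambda$ not all zero. Hence $\liminf\operatorname{Re}V(y)\ge0$.

The function $\operatorname{Re}V$ is bounded and has long-run average zero. It follows that $|\operatorname{Re}V|$ and $(\operatorname{Re}V)^2$ also have average zero. But the latter average equals $\frac12\sum|\beta_\lambda|^2>0$. This contradiction shows that $h=0$. Thus, for every $\psi$, the variables $u^\psi_t$ are pairwise orthogonal.

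*Step 5: decay on vertical lines.* Return to general $j\ge1$, $\phi$, $W$ and $\sigma$. Let $s=\sigma+\mathrm iy\mathbf 1$ with $y$ large, and let $n$ be the power of two in $[y^2,2y^2)$. Constants below do not depend on $y$. The identities
$$1-|z_i|^2=\frac{2\sigma_i-1}{|s_i|^2},\qquad z_i-z_{i+1}=\frac{\sigma_i-\sigma_{i+1}}{s_is_{i+1}}$$
give $e^{-C/n}\le|z_i|\le e^{-c/n}$ and $|z_i-z_{i+1}|\le C/n$.

Set $z_0=z_{j+1}=1$ and $\xi_i=z_i/z_{i+1}$ for $0\le i\le j$. Then $|\xi_i^t|\le C$ for $1\le t\le n$. For integers $a_i\ge0$, put
$$v^i_t=\xi_i^t\,u^{\phi_i}_{a_in+t}\qquad(1\le t\le n),\qquad\eta=\frac12+\frac1{4(j+1)}.$$
We verify the hypothesis of Lemma 13 on intervals $I\subseteq[1,n]$, uniformly in the $a_i$.

- For $0<i<j$ we have $|\xi_i-1|\le C/n$, so $t\mapsto\xi_i^t$ has bounded total variation on $[1,n]$. Summation by parts and (9) give $\|\sum_{t\in I}v^i_t\|_m\le C|I|^{1/2}$ for every even $m$.
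- For $i\in\{0,j\}$, Step 4 bounds the $L^2$ norm of $\sum_{t\in I}v^i_t$ by $C|I|^{1/2}$, and its $L^\infty$ norm is at most $C|I|$. By interpolation, its $L^{m_i}$ norm is at most $C|I|^\eta$ when $1/m_i=1-\eta$.

Since $2(1-\eta)<1$, we can choose the middle exponents $m_i$ even and so large that $\sum_{i=0}^j1/m_i\le1$.

By stationarity, we may let the first position range over $[1,n]$:
$$n\prod_{i=1}^j(s_i-1)\cdot H^\circ[\phi;W](s)=\mathbf E\Big[W\sum_{\substack{1\le t_0<\dots<t_j\\ t_0\le n}}\ \prod_{i=1}^jz_i^{\,t_i-t_{i-1}}\prod_{i=0}^ju^{\phi_i}_{t_i}\Big].$$
Write $t_i=a_in+t_i'$ with $1\le t'_i\le n$ and $0=a_0\le a_1\le\dots\le a_j$. For fixed $(a_i)$, the summand is
$$\prod_{i=1}^jz_i^{(a_i-a_{i-1})n}\cdot\prod_{i=0}^jv^i_{t'_i}.$$
The first factor has modulus at most $e^{-ca_j}$. The sum of the second over the $t'_i$ is a product of iterated sums, one for each maximal group of indices with the same $a_i$. By Lemma 13 and Hölder's inequality, this product has $L^1$ norm at most $Cn^{(j+1)\eta}$.

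The sum of $e^{-ca_j}$ over all $(a_i)$ converges, $W$ is bounded, and $|s_i-1|\ge\sqrt{n/2}$. Therefore
$$|h(\mathrm iy)|\le Cn^{(j+1)\eta-1-j/2}=Cn^{-1/4}.$$

*Step 6: conclusion.* Step 5 shows that $h(\mathrm iy)\to0$ as $y\to+\infty$. By (8), all exponents of $y\mapsto h(\mathrm iy)$ are purely imaginary, so Lemma 12 gives $h=0$. Thus $H^\circ[\phi;W]$ vanishes on $[1,\infty)^j$, and its power series coefficients vanish. That is,
$$\mathbf E\Big[W\prod_{i=0}^ju^{\phi_i}_{t_i}\Big]=0$$
for all weights and all distinct positions. This also holds for $j=0$, by the definition of $\bar\psi$.

Now expand $\phi_i(X_{i+1})=u^{\phi_i}_{i+1}+\bar\phi_i$ to get
$$\mathbf E\Big[\prod_i\phi_i(X_{i+1})\Big]=\mathbf E\Big[\prod_i\bar\phi_i\Big].$$
The right side is symmetric in the $\phi_i$, so $\nu$ is exchangeable. ◀

## C Proofs of the remaining statements

For $w\in\Sigma^k$, let $F_{w,\theta}$ be the function (7) for the indicators of the letters of $w$. Then $\nu\mathcal C_\theta(w)=\int F_{w,\theta}\,d\nu$. The formula for $A_\psi$ shows that $\theta\mapsto F_{w,\theta}$ is smooth in the supremum norm on a neighborhood of the admissible set. So $\nu\mathcal C_\theta(w)$ and its gradient in $\theta$ are jointly continuous in $(\nu,\theta)$, with the weak topology on sources.

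**Proof of Lemma 10.** The sources in question form a compact set with no exchangeable element. Suppose that the lemma fails. Then for each $n$ there are $\nu_n$ and $\theta_n\neq\theta_n'$ that violate (5) with $k=n$ and $c=1/n$. The left side of (5) is nondecreasing in $k$.

Pass to a subsequence along which $\nu_n\to\nu$, both rate vectors converge, and the direction of $\theta_n-\theta'_n$ converges to a unit vector $e$. By Theorem 2, the two rate vectors have the same limit $\theta$. Dividing by $\|\theta_n-\theta_n'\|$ shows that $\ell$ and every $\nu\mathcal C_\theta(w)$ have derivative zero along $e$. Denote this derivative by a dot.

The right side of (3) is jointly analytic in $\theta$ and $z$ near $z=0$. Its Taylor coefficients in $z$ are fixed linear combinations of the numbers $\nu\mathcal C_\theta(w)$, so its derivative along $e$ vanishes. Using $\dot\ell=0$ and analytic continuation, we obtain for every centered $\phi$
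$$(j+1)\frac{\dot\kappa}{\kappa}\,H_\nu[\phi]+\frac{\dot g}{\ell}\sum_{i=1}^j\frac{\partial H_\nu[\phi]}{\partial s_i}=0\qquad\text{on }\Omega^j.$$

If $\dot g=0$, then $\dot\kappa\ne0$. All these functions then vanish, and $\nu$ is the uniform i.i.d. source.

If $\dot g\ne0$, integrating along $\mathbf 1$ shows that $H_\nu[\phi](s+\mathbf 1)$ is a constant multiple of $H_\nu[\phi](s)$. By Lemma 7 and induction on $j$, every $H_\nu[\phi]$, centered or not, is 1-recurrent. Proposition 9 then applies.

In both cases $\nu$ is exchangeable, a contradiction. ◀

**Proof of Lemma 11.** Run the process on $x=SSS\cdots$. Let $\tilde c_w$ count the occurrences of $w$ whose first letter is written while the head is in positions $1,\dots,L$. Then $0\le\tilde c_w-c_w(S')<k$.

The head makes $1+g$ steps at each position in expectation. A step at position $i$ starts an occurrence of $w$ with probability
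$$\frac1{1+g}\big((1+g-p_dU)F_{w,\theta}\big)(x_i,x_{i+1},\dots).$$
Summing over $i$ gives $\mathbf E[\tilde c_w]=L\ell\cdot\nu_S\mathcal C_\theta(w)$.

The string $S'$ is a concatenation of $L$ independent pieces, of lengths at most $I_i+1$. Replacing one piece by another changes $c_w$ by at most the sum of their lengths plus $2k$. So the Doob martingale of $c_w$ has increments $Z_i$ with $|Z_i|\le I_i+g+2k+2$.

The $I_i$ have exponential moments, uniformly on $\Theta$. Hence, for $|t|\le c$,
$$\mathbf E[e^{tZ_i}\mid\text{past}]\le1+t^2\,\mathbf E[Z_i^2e^{|tZ_i|}\mid\text{past}]\le e^{Ct^2}.$$
Markov's inequality, with $t$ a small multiple of $\pm\delta$, gives
$$\Pr\big[|c_w-\mathbf E[c_w]|\ge\delta L/2\big]\le2e^{-c\delta^2L}.$$
The bias, which is less than $k$, matters only when $\delta<2k/L$. In that range the lemma holds by enlarging $C$. The same argument applies to $L'$. ◀

**Proof of Theorem 4.** Let $\nu$ be the limiting source. By Theorem 2, $\nu\mathcal C_\theta=\nu\mathcal C_{\theta'}$ and the length ratios agree. By continuity and Lemma 11, under either rate vector the $k$-mer count vector lies within $o(L)$ of $(L\ell\cdot\nu\mathcal C_\theta(w))_w$ with probability at least $1/2$.

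Define the *type* of an output to be its count vector together with its first and last $k-1$ letters. Only polynomially many types lie in the range above. So there are types $\mathcal T$ and $\mathcal T'$, of probability $L^{-O(1)}$ under $\theta$ and $\theta'$ respectively, whose count vectors differ by $o(L)$.

View strings as walks in the de Bruijn graph whose edges are the $k$-mers. Prepending to a string its last $k-1$ letters makes its walk closed. For the two types, this gives edge count vectors $a$ and $a'$ with $\|a-a'\|_\infty<m$ for an integer $m=o(L)$.

Both $m\mathbf 1+a'-a$ and $m\mathbf 1$ are positive on every edge and balanced at every vertex. By Euler's theorem, each is the edge count vector of a closed walk from any prescribed vertex. Prepend these walks as well. We obtain strings $u,u'$ of length $o(L)$ such that $uy$ and $u'y'$ have the same count vector $m\mathbf 1+a'$, for all $y$ of type $\mathcal T$ and $y'$ of type $\mathcal T'$.

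With probability $(g/(4(1+g)))^{|u|}=e^{-o(L)}$, the first $|u|$ steps of the head insert $u$, after which the process starts afresh. The same holds for $u'$ under $\theta'$. So a single count vector, which also determines $L'$, has probability at least $e^{-o(L)}$ under both rate vectors. The estimate returned on this vector is at distance at least $\|\theta-\theta'\|/2$ from one of them. ◀

**Proof of Corollary 5.** Statement 1 implies statement 2 by Theorem 3, with the finitely many exceptions absorbed into $C_\delta$.

If statement 1 fails, choose strings of increasing length in $\mathcal F$ such that the $n$-th is not $(n,4^{-n}/n)$-ordered. Summing over common suffixes shows that, in the $n$-th string, anagrams of any length at most $n$ differ in frequency by at most $1/n$. A subsequence therefore converges to an exchangeable source. The interior of $\Theta$ contains two points of a line (4), both with $g>0$. So Theorem 4 rules out statement 2. ◀

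**Proof of Corollary 6.** We use the standard dimension argument for probabilistic automata [12]. Write $\nu(w)=\mu T_{w_1}\cdots T_{w_k}\mathbf 1$, where $\mu$ is the initial distribution and the $T_a$ are nonnegative $d\times d$ matrices with stochastic sum $T$. By (7), $\nu\mathcal C$ has the same form, with $T_a$ replaced by
$$(1+g-p_dT)^{-1}\Big(g\,\pi(a)+(1-p_d)\sum_{a'}M(a',a)T_{a'}\Big).$$
The difference of two output laws therefore equals $\mu'T'_{w_1}\cdots T'_{w_k}\mathbf 1$ for a row vector $\mu'$ and $2d\times2d$ matrices $T'_a$.

The span of the vectors $T'_{w_1}\cdots T'_{w_i}\mathbf 1$ over $0\le i\le k$ grows strictly with $k$ until it stabilizes. It has therefore stabilized by $k=2d-1$. If the output laws agree on words of that length, they agree on all shorter words, so $\mu'$ annihilates the span. They then agree on all words, and Theorem 2 applies. ◀
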